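\documentclass[a4paper,11pt]{article}
\usepackage[margin=29mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\Cx}{\mathfrak{C}}
\newcommand{\ind}{\mathbb{I}}

\title{Optimal Chaining Bounds for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal form of the chaining bound of Bal\'azs, Gy\"orgy and Szepesv\'ari for empirical risk minimization with unbounded losses. Our upper bound allows loss increments with $\Psi_q$ tails of any order $q>0$ and a Lipschitz envelope with $m\ge1$ moments. When the scale of the increments does not exceed that of the envelope, a lower bound matches it up to a constant factor on every compact metric space. In particular, the sub-Gaussian entropy integral bounds the excess risk if and only if $m+q\ge2$. This range includes problems whose increments have no exponential moments and whose envelope has infinite variance.
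\end{abstract}

\section{Introduction}

This paper determines how large the excess risk of empirical risk minimization (ERM) can be under the three conditions used by \citet[Theorem~1]{BGS}. These are a random Lipschitz constant for the loss (the \emph{envelope}), an Orlicz bound on the loss increments, and a one-sided exponential moment condition. Their theorem treats $\Psi_1$ and $\Psi_2$ increments, and uses the envelope only in the last step of the chain. Our upper bound (Theorem~\ref{thm:ub}) contains theirs up to numerical constants, covers $\Psi_q$ increments for all $q>0$, and uses the envelope in every step. For $q<1$, it can be polynomially smaller than what sub-Weibull chaining or bracketing gives. Our lower bound (Theorem~\ref{thm:lb}) shows that it is attained, whatever the geometry of the class.

As an illustration, we analyze least squares over Lipschitz convex functions with unbounded covariates, the case left open in the conclusion of \citet{BGS}.

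After fixing notation and reviewing earlier bounds, we state the results in Section~\ref{sec:main} and treat convex regression in Section~\ref{sec:convex}. Sections~\ref{sec:ubprf} and~\ref{sec:lbprf} prove the upper and lower bounds.

\subsection{Empirical risk minimization}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ pairs in $\mathbb X\times\R$, and let $P_n$ denote the average over the $n$ sample points. Fix a loss $\ell:\R\times\R\to[0,\infty)$, and let $f_*$ minimize the risk $\E\ell(Y,f(X))$ over a reference class. Define
\[
 Z(f,g)=\ell(Y,f(X))-\ell(Y,g(X)),\qquad L(f)=\E Z(f,f_*),\qquad L_n(f)=P_nZ(f,f_*).
\]
So $L(f)$ is the \emph{excess risk} of $f$. All risks are assumed finite, and all suprema measurable.

Given a class $\F_n$, an error $\alpha\ge0$ and a penalty $\beta:\F_n\to[0,\infty)$, all possibly data-dependent, we call $f_n\in\F_n$ an \emph{$(\alpha,\beta)$-ERM estimate} if
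\[
 L_n(f_n)+\beta(f_n)\le\inf_{f\in\F_n}\{L_n(f)+\beta(f)\}+\alpha .
\]
It is \emph{exact} if $\alpha=0$ and $\beta\equiv0$.

For $q>0$, let $\|W\|_{\Psi_q}=\inf\{B>0:\E e^{|W/B|^q}\le2\}$. Unless stated otherwise, $\lesssim$ hides a factor depending only on $q$, and $K_q$ denotes such a factor. As $\|W\|_{\Psi_q}$ is equivalent to the norm $\sup_{k\ge1}k^{-1/q}(\E|W|^k)^{1/k}$, we have
\begin{equation}\label{eq:tri}
 \Big\|\sum_iW_i\Big\|_{\Psi_q}\lesssim\sum_i\|W_i\|_{\Psi_q}.
\end{equation}
The entropy $\He(z)$ of a metric space $(F,\psi)$ is the logarithm of the least number of closed balls of radius $z$, centered in $F$, that cover $F$.

\subsection{Limitations of existing bounds}

Consider a class with $\He(z)\asymp z^{-2}$ that satisfies the moment condition, $(C_5)$ below. Suppose that the increments are $\Psi_{1/2}$ and that the envelope has a moment of order $3/2$. Theorem~1 of \citet{BGS} applies only if the increment condition is dropped, and then it gives the rate $n^{-1/3}$.

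Chaining with mixed tails \citep{Dirksen,TalBook} handles $\Psi_1$ increments well. For $q<1$, sub-Weibull chaining \citep{ABG,ZLTS} has the exponent $1/q$ in the entropy term. With sharp tail bounds for averages \citep{KC}, a maximum over $e^H$ unit increments costs $\sqrt{H/n}+H^{1/q}/n$. In the example this again gives $n^{-1/3}$, even if the chain is stopped using the envelope.

Chaining with brackets \citep{Ossiander,AGOZ,WS} relies on the envelope instead, and reaches the cost $\sqrt{H/n}$ when the envelope is square integrable. With $m<2$ moments the cost becomes $(H/n)^{1-1/m}$ \citep[compare the $L_p$ chaining of][]{Han}. This gives $n^{-3/7}$, and so does taking the smaller of the two costs at each scale. Theorem~\ref{thm:ub} gives $n^{-1/2}\ln n$, as if the increments were sub-Gaussian.

Among related results, \citet{GM} treat unbounded losses under conditions close to $(C_5)$, through an information complexity rather than a chain. \citet{KP} combine truncation with chaining for least squares with heavy-tailed noise. \citet{BK} prove upper and lower bounds for finite maxima under a moment condition on the envelope.

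For $q\ge1$, our upper bound is essentially what one obtains by joining the argument of \citet{BGS} to generic chaining with mixed tails. To our knowledge, the upper bound for $q<1$, the threshold $m+q=2$, and the lower bound for arbitrary metric spaces (for any $q$) are new.

\subsection{Main ideas of the proofs}

As in \citet{BGS}, we start the chain at points of nearly minimal risk in the balls of a cover, and control these points by the moment condition. We then clip each link at a level that depends on its scale, an idea that comes from bracketing \citep{Ossiander}. The clipping error is bounded by the envelope, for all links at once. The gain comes from the clipped part. A $\Psi_q$ variable clipped at $M$ satisfies Bernstein's inequality with scale $M^{1-q}$ in place of $M$, and balancing the two errors produces the exponent $(m-1)/(m-q)$.

For the lower bound, we extract a separated tree from the metric space by the greedy partitioning method of \citet{Tal96}; see \citet{HWW} for recent work on such trees. We attach to its nodes noise variables that share one envelope and are conditionally independent given it. The noise is just strong enough to mislead ERM without violating the moment condition.

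\section{Excess risk bounds}\label{sec:main}

Fix $q>0$, $m\ge1$ and $S,T,\theta>0$. The \emph{modulus} $\phi(H)$ is the cost of a maximum over $e^H$ unit increments. Throughout, $h=H/n$. For $q\ge1$, let
\[
 \phi(H)=\min\{T,Sh^{1/2}\}\ \text{ if }h\le1,\qquad \phi(H)=\min\{T,Sh^{1/q}\}\ \text{ if }h>1 .
\]
For $q<1$, let $\kappa=(m-1)/(m-q)$ and
\[
 \phi(H)=\min\bigg\{T,\ \max\Big\{S\sqrt h,\ \min\Big\{\frac{SH^{1/q}}n,\ T\Big(\frac{S^qh}{T^q}\Big)^{\kappa}\Big\}\Big\}\bigg\}.
\]
For $S=\infty$, let $\phi(H)=T\,\ind\{H>0\}$. In every case $\phi$ is nondecreasing, is positive and continuous on $(0,\infty)$, and equals $T$ for large $H$, including $H=\infty$. With $s=\max\{1,1/q\}$,
\begin{equation}\label{eq:dbl}
 \phi(tH)\le t^s\phi(H)\qquad\text{for all }t\ge1 .
\end{equation}

For a sequence $a=(a_1,a_2,\dots)$ in a metric space $(F,\psi)$, define the pointwise entropy $H_a(f,z)=\ln\inf\{j:\psi(f,a_j)\le z\}$. Our measure of complexity is
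\[
 \Cx(F)=\inf_a\,\sup_{f\in F}\,\inf_{\epsilon>0}\bigg\{\frac{\theta H_a(f,\epsilon)}n+\int_0^\epsilon\phi\big(H_a(f,z)\big)\,dz\bigg\},\qquad\Cx(\emptyset)=0 .
\]
It is a relative of the majorizing measure functionals of \citet{Tal96} and of the truncated functionals of \citet{Dirksen}.

\begin{theorem}\label{thm:ub}
Let $f_n$ be an $(\alpha,\beta)$-ERM estimate over $\F_n$. Let $\hat\F_n$ be a possibly data-dependent class and $\F$ a deterministic one. Fix $\gamma\in(0,1)$, $r\in(0,1]$, $r_0,B_*\ge0$, and a metric $\psi$ on $F=\{f\in\F:L(f)>r_0/n\}$. Assume the following.
\begin{itemize}
\item[$(C_1)$] $\hat\F_n\subseteq\F_n\subseteq\F$ with probability at least $1-\gamma/4$.
\item[$(C_2)$] $\inf_{f\in\hat\F_n}\{L_n(f)+\beta(f)\}+\alpha\le B_*$ with probability at least $1-\gamma/4$.
\item[$(C_3)$] For some $G=G(X,Y)\ge0$, almost surely $|Z(f,g)|\le G\,\psi(f,g)$ for all $f,g\in F$, and the event
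\[
 \mathcal E=\big\{(\E+P_n)(G-M)_+\le T^mM^{1-m}\text{ for all }M>0\big\}
\]
has probability at least $1-\gamma/4$.
\item[$(C_4)$] $\|Z(f,g)-\E Z(f,g)\|_{\Psi_q}\le S\,\psi(f,g)$ for all $f,g\in F$ (void if $S=\infty$).
\item[$(C_5)$] $\E\,e^{(rL(f)-Z(f,f_*))/\theta}\le1$ for all $f\in F$.
\end{itemize}
Then, with probability at least $1-\gamma$,
\[
 L(f_n)\le\frac{K_q}r\bigg(\Cx(F)+\frac{\theta\ln(e/\gamma)}n\bigg)+\frac{B_*}r+\frac{r_0}n .
\]
\end{theorem}

The proof is in Section~\ref{sec:ubprf}. For $m=1$ we have $\mathcal E=\{(\E+P_n)G\le T\}$, so for $m=1$ and $q\in\{1,2\}$ the hypotheses are those of \citet[Theorem~1]{BGS}. Their sufficient conditions for $(C_5)$ can be used unchanged. For general $m$, the event $\mathcal E$ contains $\{(\E+P_n)G^m\le T^m\}$. Thus $T^m=(1+4/\gamma)\E G^m$ is always a valid choice, by Markov's inequality.

The next result, proved in Section~\ref{sec:lbprf}, is the converse.

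\begin{theorem}\label{thm:lb}
Let $(F,\psi)$ be any nonempty compact metric space. Let $n\ge1$, $q>0$, $m\ge1$, $0<S\le T$, $\theta>0$, $r\in(0,1/2]$ and $\gamma\in(0,1/4]$. There is a regression problem with the squared loss and a class $\F=\F_n=\hat\F_n$ indexed by $F\cup\{f_*\}$, which is also the reference class, with two properties. Conditions $(C_1)$--$(C_5)$ hold with $r_0=B_*=0$, and with probability greater than $\gamma$ every exact ERM estimate satisfies
\[
 L(f_n)\ge\frac cr\bigg(\Cx(F)+\frac{\theta\ln(e/\gamma)}n\bigg).
\]
Here $c>0$ depends only on $q$ if $q\ge1$, and only on $q,m,\gamma$ if $q<1$.
\end{theorem}

\subsection{Entropy integrals}

The complexity can be estimated from both sides by covering numbers.

\begin{lemma}\label{lem:cover}
For all $\epsilon>0$ and $0\le\delta\le\epsilon$,
\[
 \sup_{z>0}\min\Big\{\frac{\theta\He(z)}n,\ z\phi(\He(z))\Big\}\le\Cx(F)\lesssim\frac{\theta\He(\epsilon)}n+\int_\delta^\epsilon\phi(\He(z))\,dz+\delta T .
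\]
\end{lemma}
\begin{proof}
For any $a$ and $z$ we have $\sup_fH_a(f,z)\ge\He(z)$. In the definition of $\Cx$, the first term is at least $\theta H_a(f,z)/n$ if $\epsilon\le z$, and the second is at least $z\phi(H_a(f,z))$ otherwise. This proves the left inequality.

For the right one, choose for each $N$ a list of $N$ points whose covering radius is at most twice the infimum over such lists. Concatenate the lists. The $N$th ends by position $N^2$, so $H_a(f,2z)\le2\He(z)$ for all $f$ and $z$. Now use the radius $2\epsilon$, \eqref{eq:dbl} and $\phi\le T$.
\end{proof}

For $q=2$, this recovers the bound of \citet{BGS}, without the confidence term under the integral. For $q=1$, it replaces their integrand $S\He/\sqrt n$ by $S(\sqrt{\He/n}+\He/n)$. The sub-Gaussian integral in fact remains valid for much heavier tails.

\begin{corollary}\label{cor:sqrt}
Assume $(C_1)$--$(C_5)$ with $q\le2$ and $m+q\ge2$, and let $\bar S=\max\{S,S^{q/2}T^{1-q/2}\}$. For all $\epsilon>0$ and $0\le\delta\le\epsilon$, with probability at least $1-\gamma$,
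\[
 L(f_n)\le\frac{K_q}r\bigg(\theta\,\frac{\He(\epsilon)+\ln(e/\gamma)}n+\frac{\bar S}{\sqrt n}\int_\delta^\epsilon\sqrt{\He(z)}\,dz+\delta T\bigg)+\frac{B_*}r+\frac{r_0}n .
\]
\end{corollary}
\begin{proof}
Let $x=S^qh/T^q$. We have $T\min\{1,x^b\}\le T\sqrt x\le\bar S\sqrt h$ whenever $b\ge1/2$. Take $b=1/q$ if $q\ge1$. Take $b=\kappa$ if $q<1$, where $\kappa\ge1/2$ is equivalent to $m+q\ge2$. Hence $\phi(H)\le\bar S\sqrt h$, and Lemma~\ref{lem:cover} applies.
\end{proof}

\subsection{Polynomial entropy}

For classes of polynomial entropy, the two theorems give the exact exponent of the worst-case rate.

\begin{corollary}\label{cor:poly}
Let $F$ be compact with $\He(z)\asymp z^{-p}$ as $z\to0$, where $p>0$. With constants depending on everything except $n$, we have $n^{-\rho}\lesssim\Cx(F)\lesssim n^{-\rho}\ln(en)$ for finite $S$. Here $\rho=\rho_0=\min\{\frac2{2+p},\frac1p\}$ if $q\ge1$, and for $q<1$,
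\[
 \rho=\min\big\{\rho_0,\max\{\rho_1,\rho_2\}\big\},\qquad\rho_1=\frac{m-q}{m-q+p(1-q)},\qquad\rho_2=1-\frac{p-q}{mp}.
\]
\end{corollary}
\begin{proof}
Let $\Sigma$ be the supremum in Lemma~\ref{lem:cover}, and let $\epsilon_0=\inf\{z:\theta\He(z)/n\le\Sigma\}\le\operatorname{diam}F$. For $z<\epsilon_0$ we have $\phi(\He(z))\le\Sigma/z$. So the lemma with $\epsilon=\epsilon_0+1/n$ and $\delta=1/n$ gives $\Sigma\le\Cx(F)\lesssim\Sigma\ln(en)+1/n$.

As $\phi(H)\asymp1$ for $H\ge n$, we have $\Sigma\asymp\sup_{1\le H\le n}\min\{H/n,H^{-1/p}\phi(H)\}$. The term $\sqrt h$ of $\phi$ contributes $n^{-\rho_0}$. For $q<1$, the other term contributes
\[
 \sup_{1\le H\le n}\min\big\{H/n,\ H^{1/q-1/p}/n,\ H^{\kappa-1/p}n^{-\kappa}\big\}.
\]
If $p\le q$, this is at most $1/n$, and $\rho_2\ge1$. If $\kappa p\ge1$, it is at most $n^{-1/p}$, and $\rho_1\ge1/p$. Otherwise the first two functions increase and the third decreases. The third meets them at the values $n^{-\rho_1}$ and $n^{-\rho_2}$, and the supremum is the smaller of these.
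\end{proof}

Take $p=2$, as for bounded Lipschitz functions on a square under the uniform metric. The bound of Corollary~\ref{cor:sqrt} is then $O(n^{-1/2}\ln n)$. If $m+q<2$, both $\rho_1$ and $\rho_2$ are less than $1/2$, so by Theorem~\ref{thm:lb} that bound fails by a power of $n$. Thus \emph{the condition $m+q\ge2$ is necessary as well as sufficient}.

\section{Convex least squares regression}\label{sec:convex}

\citet{BGS} observe that their theorem handles sieved convex regression with unbounded covariates, but needs a uniformly bounded class to keep the rate of the estimator without a sieve. They ask whether better chaining would remove this restriction. Allowing $q<1$ does so, because it permits a weighted metric. Since the envelope below is square integrable, bracketing could also be used in this example.

\begin{corollary}
Let $\F$ consist of the convex $1$-Lipschitz functions on $\R^d$ with $|f(0)|\le1$, and let it be the reference class. Suppose that $\|X\|$ and $Y$ have $\Psi_2$ norms at most $\sigma$. An exact least squares estimate over $\F$ satisfies, with probability at least $1-\gamma$,
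\[
 L(f_n)\le K_{d,\sigma}\ln^{3/2}(e/\gamma)\cdot
 \begin{cases}
 n^{-4/(4+d)}\ln^{(4-d)/(4+d)}(en),&d\le3,\\
 n^{-1/2}\ln(en),&d=4,\\
 n^{-2/d},&d\ge5.
 \end{cases}
\]
\end{corollary}
\begin{proof}
Here constants depend on $d$ and $\sigma$. Let $\psi(f,g)=\sup_x|f(x)-g(x)|/(1+\|x\|)^2$. Convex $1$-Lipschitz functions on the unit ball that are bounded by $2$ have uniform-norm entropy $O(z^{-d/2})$ \citep{Bronshtein}. Apply this to $2^{-k}f(2^k\cdot)$ with accuracy $2^{k-2}z$. It approximates $f$ with weighted error $z$ on the shell $2^{k-1}<\|x\|\le2^k$, or on the unit ball if $k=0$. Beyond radius $1/z$ we approximate by zero. Summing over $k$ shows that $\F$, and hence any subset of it, has entropy $O(z^{-d/2})$.

Let $A=2(1+\|X\|+|Y|)$. Then $|Z(f,g)|\le A^3\psi(f,g)$. So $(C_4)$ holds with $q=2/3$ and $S=O(1)$. By \eqref{eq:tri} applied to $P_nA^6$, condition $(C_3)$ holds with $m=2$ and $T=O(\ln^{3/2}(e/\gamma))$.

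For $(C_5)$, take $r=1/2$, $r_0=1$ and $\theta=K\ln(en)$. Choose $K\ge2$ so large that $\E[A^4e^{A^2/\theta}\ind\{A^2>\theta/4\}]\le1/n$. For $f\in F$, let $D=f(X)-f_*(X)$. Then $|Z(f,f_*)|\le A|D|\le A^2$, and $\E D^2\le L(f)$ because $\F$ is convex. Using $e^x-1-x\le x^2e^{|x|}/2$ and $L(f)>1/n$,
\[
 \ln\E e^{(L(f)-Z(f,f_*))/\theta}\le\frac{\E[A^2D^2e^{A^2/\theta}]}{2\theta^2}\le\frac{\theta L(f)/2+1/n}{2\theta^2}\le\frac{L(f)}{2\theta},
\]
which is $(C_5)$. Apply Corollary~\ref{cor:sqrt} with $B_*=0$. Use $\delta=0$ and $\epsilon=(\theta^2/n)^{2/(4+d)}$ if $d\le3$, and $\delta=n^{-2/d}$ and $\epsilon=1$ if $d\ge4$.
\end{proof}

\section{Proof of the upper bound}\label{sec:ubprf}

Let $\Gamma(f)=rL(f)-L_n(f)$. Suppose that the events in $(C_1)$ and $(C_2)$ occur, which has probability at least $1-\gamma/2$. Then $f_n\in\F$ and $L_n(f_n)\le B_*$. If $f_n\notin F$, then $L(f_n)\le r_0/n$. Otherwise
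\[
 rL(f_n)=\Gamma(f_n)+L_n(f_n)\le\sup_{f\in F}\Gamma(f)+B_* .
\]
So Theorem~\ref{thm:ub} follows from Theorem~\ref{thm:sup} below.

\subsection{Suprema of empirical processes}

We first bound one link of the chain. Taking $M=T$ in $(C_3)$ shows that
\begin{equation}\label{eq:3T}
 (\E+P_n)G\le3T\qquad\text{on }\mathcal E .
\end{equation}

\begin{lemma}\label{lem:link}
Let $W=W(X,Y)$ satisfy $|W|\le G$ and $\|W-\E W\|_{\Psi_q}\le S$. For every $H\ge1$,
\[
 \P\big(\mathcal E\cap\{(\E-P_n)W>K_q\phi(H)\}\big)\le2e^{-H}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:3T}, $(\E-P_n)W\le3T$ on $\mathcal E$. This settles $S=\infty$ and accounts for the outer minimum in $\phi$. By scaling, let $S=1$. Write $W_0=W-\E W$.

Suppose that $q\le1$ and $|V|\le\min\{|W_0|,M\}$. For $0<\lambda\le M^{q-1}/2$ we have $\lambda|V|\le|W_0|^q/2$, so
\[
 \ln\E e^{\lambda(\E V-V)}\le\E[e^{-\lambda V}-1+\lambda V]\le\tfrac12\lambda^2\,\E\big[W_0^2e^{|W_0|^q/2}\big]\lesssim\lambda^2 .
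\]
Chernoff's bound with $\lambda=\min\{\sqrt h,M^{q-1}/2\}$ gives, with probability at least $1-e^{-H}$,
\begin{equation}\label{eq:bern}
 (\E-P_n)V\lesssim\sqrt h+M^{1-q}h .
\end{equation}

\emph{The case $q\ge1$.} Here $\E e^{|W_0|}\le e+2$. So the above computation with exponent $1$ applies to $V=W_0$, with no need for $M$, and proves the claim for $h\le1$. For $h>1$, Markov's inequality for $e^{nP_n|W_0|^q}$ gives $P_n|W_0|^q\le\ln2+h$ with probability at least $1-e^{-H}$. Then $|P_nW_0|\le(2h)^{1/q}$ by Jensen's inequality.

\emph{The case $q<1$.} We prove two bounds. First, let $[x]_M$ be the projection of $x$ onto $[-M,M]$, and let $V=[W]_M-[\E W]_M$. Then $|V|\le\min\{|W_0|,2M\}$ and $|W-[W]_M|\le(G-M)_+$. On $\mathcal E$, outside an event of probability $e^{-H}$, \eqref{eq:bern} gives
\[
 (\E-P_n)W\lesssim\sqrt h+M^{1-q}h+T^mM^{1-m}.
\]
For $M^{m-q}=T^m/h$, each of the last two terms equals $T(h/T^q)^\kappa$.

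Second, let $M=(H+\ln2n)^{1/q}$ and $V=W_0\ind\{|W_0|\le M\}$. Then $\P\{|W_0|>M\}\le e^{-H}/n$. Hence $P_nV=P_nW_0$ with probability at least $1-e^{-H}$, and $|\E V|\lesssim n^{-1/2}\le\sqrt h$ by the Cauchy--Schwarz inequality. Moreover, $M^{1-q}h\lesssim H^{1/q}/n$ if $H\ge\ln2n$, and $M^{1-q}h\lesssim\sqrt h$ otherwise. By \eqref{eq:bern}, $(\E-P_n)W\lesssim\sqrt h+H^{1/q}/n$ with probability at least $1-2e^{-H}$.

Both bounds are deterministic, and the smaller one proves the claim.
\end{proof}

Now we chain. The points $g^*$ below are chosen as in \citet{BGS}.

\begin{theorem}\label{thm:sup}
Under $(C_3)$--$(C_5)$, with probability at least $1-\gamma/2$,
\[
 \sup_{f\in F}\Gamma(f)\lesssim C,\qquad\text{where }C=\Cx(F)+\frac{\theta\ln(32/\gamma)}n .
\]
\end{theorem}
\begin{proof}
Assume that $F\ne\emptyset$ and $C<\infty$. Choose a sequence $a$ and radii $\epsilon_f$ such that
\begin{equation}\label{eq:choice}
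 \frac{\theta H_a(f,\epsilon_f)}n+\int_0^{\epsilon_f}\phi(H_a(f,z))\,dz\le C\qquad\text{for all }f\in F .
\end{equation}
Let $H_0=nC/\theta\ge\ln(32/\gamma)$, and let $\bar k$ be the largest integer with $2^{s\bar k}\phi(H_0)\le T$. For $1\le k\le\bar k$, choose $H_k$ with $\phi(H_k)=2^{sk}\phi(H_0)$. Then $H_k\ge2H_{k-1}$ by \eqref{eq:dbl}, and $T<2^s\phi(H_{\bar k})$.

Let $A_k=\{a_j:j\le e^{H_k}\}$. Let $\pi_kf$ be a point of $A_k$ nearest to $f$, and let $\delta_k=\psi(f,\pi_kf)$. These distances are nonincreasing in $k$, and $\delta_0\le\epsilon_f$ by \eqref{eq:choice}. If $z<\delta_k$, then $H_a(f,z)>H_k$. As $\phi(H_k)$ at least doubles in each step,
\begin{equation}\label{eq:sum}
 \sum_{k=0}^{\bar k}\delta_k\phi(H_k)=\int_0^{\delta_0}\sum_{k:\,\delta_k>z}\phi(H_k)\,dz\le2\int_0^{\delta_0}\phi(H_a(f,z))\,dz\le2C .
\end{equation}
In particular, $\delta_0\le\epsilon$ for every $f$, where $\epsilon=2C/\phi(H_0)$.

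For $g\in A_0$, let $g^*$ minimize $L$, up to an error $C$, over the ball of radius $\epsilon$ about $g$ in $F$. By $(C_5)$ and independence, $\E e^{n\Gamma(g^*)/\theta}\le1$. So $\max_{g\in A_0}\Gamma(g^*)\le2\theta H_0/n=2C$, except with probability $e^{-H_0}\le\gamma/8$.

The links of level $0$ are the pairs $(g,g^*)$, and those of level $k\ge1$ are the pairs in $A_k\times A_{k-1}$. Level $k$ has at most $e^{2H_k}$ links. For each link $(u,v)$ with $u\ne v$, apply Lemma~\ref{lem:link} to $W=Z(u,v)/\psi(u,v)$ with $H=3H_k$. Write $\Lambda=L-L_n$. On $\mathcal E$, outside an event of probability $\sum_k2e^{-H_k}\le4e^{-H_0}\le\gamma/8$, the links of every level $k$ satisfy
\[
 \Lambda(u)-\Lambda(v)\lesssim\psi(u,v)\phi(H_k).
\]

All these events hold together with probability at least $1-\gamma/2$. On their intersection, fix $f\in F$ and let $g=\pi_0f$. Since $\Gamma=\Lambda-(1-r)L$ and $L(g^*)\le L(f)+C$, we have $\Gamma(f)\le3C+\Lambda(f)-\Lambda(g^*)$. Telescope along $g^*,\pi_0f,\dots,\pi_{\bar k}f,f$, using \eqref{eq:3T} for the last step. By \eqref{eq:sum},
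\[
 \Lambda(f)-\Lambda(g^*)\lesssim\epsilon\phi(H_0)+\sum_{k=1}^{\bar k}\delta_{k-1}\phi(H_k)+T\delta_{\bar k}\le2C+2^s\sum_{k=0}^{\bar k}\delta_k\phi(H_k)\lesssim C .\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{sec:lbprf}

We first build noise that attains the modulus at one scale. Then we place copies of it on a tree in $F$, and turn the resulting process into a regression problem.

\subsection{Noise at one scale}

Let $U$ be uniform on $(0,1)$, with sample copies $U_1,\dots,U_n$. Define
\[
 \bar G=\begin{cases}T,&q\ge1,\\ T(16/U)^{1/m},&q<1<m,\\ T+nT\,\ind\{U\le16/n\},&q<1=m.\end{cases}
\]
For a suitable $c_1>0$, the envelope $G=c_1\bar G$ satisfies $\P(\mathcal E)\ge1-\gamma/4$. If $q\ge1$, take $c_1=1/2$. If $q<1$, integration gives $\E(\bar G-M)_+\le K_mT^mM^{1-m}$. By \citet{Daniels}, with probability $1-\gamma/4$ we have $P_n\ind\{U\le t\}\le4t/\gamma$ for all $t$. As $\bar G$ is nonincreasing in $U$, this implies $P_n(\bar G-M)_+\le(4/\gamma)\E(\bar G-M)_+$ for all $M$. So $c_1$ depends only on $m$ and $\gamma$.

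Let $\mathcal U$ be the event that, for every integer $1\le J\le n$, at least $J$ of the $U_i$ are at most $16J/n$. The binomial Chernoff bound gives $\P(\mathcal U)\ge1-\sum_{J\ge1}e^{-2J}\ge3/4$.

\begin{lemma}\label{lem:noise}
Let $S\le T$, $H\ge1$ and $\phi=\phi(H)$. There is a bounded variable $\xi$, conditionally symmetric given $U$, such that
\begin{itemize}
\item[(a)] $|\xi|\le\bar G$ and $\|\xi\|_{\Psi_q}\lesssim S$;
\item[(b)] $\ln\E[e^{\lambda\xi}\mid U]\lesssim\lambda^2\phi^2/h$ for $|\lambda|\le h/(2\phi)$;
\item[(c)] $\P\{P_n\xi\ge\phi/4\mid U_1,\dots,U_n\}\ge e^{-3H}$ on $\mathcal U$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varepsilon$ be an independent random sign. If $h\le1$ and $\phi=S\sqrt h$, take $\xi=S\varepsilon$. Then (a) and (b) are clear. For (c), split the sample into $\lfloor H\rfloor$ blocks of size at least $n/(2\lfloor H\rfloor)$. By the Paley--Zygmund inequality, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32>e^{-3}$. If this happens in all blocks, the total is at least $\sqrt{nH}/4$.

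In all other cases, we find a real $j\in[1,\min\{n,H\}]$ such that $M=n\phi/j$ satisfies
\begin{equation}\label{eq:jump}
 (M/S)^q\le H/j,\qquad M^2e^{-H/(2j)}\lesssim\phi^2/h,\qquad\#\{i:\bar G_i\ge M\}\ge\lfloor j\rfloor\ \text{ on }\mathcal U .
\end{equation}
If $h>1$ and $\phi\le Sh^{1/q}$, then $j=n$ works, because $M=\phi\le T\le\bar G$ and $e^{-h/2}\le1/h$.

In the remaining case, $q<1$ and $\phi>S\sqrt h$. So $\phi$ is at most each of $T$, $SH^{1/q}/n$ and $T(S^qh/T^q)^\kappa$. Take $j=1$ if $m=1$, and $j=\max\{1,n(\phi/T)^{m/(m-1)}\}$ otherwise. Then $j\le n$ and $M\le T(n/j)^{1/m}$, which gives the third property in \eqref{eq:jump}. If $j=1$, the first property is $n\phi\le SH^{1/q}$. If $j>1$, it follows from
\[
 j(M/S)^q=n(T/S)^q(\phi/T)^{1/\kappa}\le H .
\]
The first property implies the second, as $M^2e^{-H/(2j)}\lesssim S^2\le\phi^2/h$. Finally, $j>H$ would give $M\le S\sqrt{H/j}$ and hence $\phi\le S\sqrt h$. So $j\le H$.

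Given \eqref{eq:jump}, let $\xi=M\varepsilon\eta\,\ind\{\bar G\ge M\}$, where $\eta$ is an independent Bernoulli variable with mean $e^{-H/j}$. Then $\E e^{|\xi/S|^q}\le2$, which proves (a). For $|\lambda|\le h/(2\phi)=H/(2jM)$,
\[
 \E[e^{\lambda\xi}\mid U]\le1+e^{-H/j}(\cosh\lambda M-1)\le1+\lambda^2M^2e^{-H/(2j)},
\]
which proves (b). On $\mathcal U$, fix $\lfloor j\rfloor$ indices with $\bar G_i\ge M$. With conditional probability at least $e^{-H}2^{-H-1}\ge e^{-3H}$, all of them have $\xi_i=M$ and the other terms have a nonnegative sum. Then $P_n\xi\ge\phi/2$, which proves (c).
\end{proof}

\subsection{Separated trees}

Fix $H_0\ge1$. Consider a finite rooted tree in which every node $w$ other than the root has a center $x_w\in F$. Every internal node $v$ has a scale $z_v>0$ and $N_v\ge e^{H_0}$ children, whose centers are pairwise more than $z_v$ apart. A tree with root $v$ \emph{lies in $(x,R)$} if $\psi(x_w,x)+z_v/2\le R$ for all children $w$ of $v$; this is void for a single node.

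We call the tree an \emph{$H_0$-tree} if, for each node $w$ with parent $v$, the subtree rooted at $w$ lies in $(x_w,z_v/8)$. Scales then decrease by a factor of at least $4$ along a branch. The \emph{size} of the tree is the minimum, over all root-to-leaf branches, of $\sum_vz_v\phi(\ln N_v)$, summed over the internal nodes of the branch. Let $Q^*$ be the supremum of the sizes of $H_0$-trees. It is at most $2T\operatorname{diam}F$. The next lemma is proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
For compact $F$ and any $H_0\ge1$, we have $\Cx(F)\le2\theta H_0/n+K_qQ^*$.
\end{lemma}

To define a process on all of $F$, we attach to each node $w$ with parent $v$ the function
\[
 \chi_w(f)=\min\big\{z_v/4,\ (z_v/2-\psi(f,x_w))_+\big\}.
\]

\begin{lemma}\label{lem:bump}
In an $H_0$-tree, the nodes with $\chi_w(f)>0$ form a possibly empty path descending from a child of the root. At all of them except possibly the last, $\chi_w(f)=z_v/4$. Moreover, $\sum_w|\chi_w(f)-\chi_w(g)|\le6\psi(f,g)$ for all $f,g\in F$.
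\end{lemma}
\begin{proof}
The functions of two siblings are never both positive at $f$. If the function of a child of $w$ is positive at $f$, then $\psi(f,x_w)\le z_v/8$, so $\chi_w(f)=z_v/4$. This proves the first two claims.

By symmetry, it remains to show $\sum_w(\chi_w(f)-\chi_w(g))_+\le3\psi(f,g)$. Let $w$ be the first node on the path of $f$ with $\chi_w(f)>\chi_w(g)$, if there is one. If it is the last node, the sum is at most $\psi(f,g)$. Otherwise $\psi(f,x_w)\le z_v/8$ and $\psi(g,x_w)>z_v/4$. Then $\psi(f,g)\ge z_v/8$, while the sum is at most $(z_v/4)\sum_{k\ge0}4^{-k}=z_v/3$.
\end{proof}

\subsection{The regression problem}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $\Cx=\Cx(F)$. We construct a number $\Delta\ge2c(\Cx+\theta\ln(e/\gamma)/n)$ and a centered process $(\Xi(f))_{f\in F}$, built from finitely many variables. Its increments will satisfy $(C_3)$ and $(C_4)$, and
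\begin{equation}\label{eq:goal}
 \sup_{f\in F}\E e^{\Xi(f)/\theta}\le e^{\Delta/(2\theta)},\qquad\P\Big\{\max_{f\in F}P_n\Xi(f)>\Delta\Big\}>\gamma .
\end{equation}

\emph{Why this suffices.} Let $\zeta\ge0$ be an independent variable with mean $\Delta/(2r)-\Delta$. Let $X$ list all the variables involved, let $Y=0$, and define nonnegative functions by
\[
 f_*(X)^2=\max_{g\in F}|\Xi(g)|,\qquad f(X)^2=f_*(X)^2+\Delta+\zeta-\Xi(f).
\]
They can be altered on a null set so that distinct points of $F$ give distinct functions. Then $Z(f,f_*)=\Delta+\zeta-\Xi(f)$ and $L(f)=\Delta/(2r)$ for every $f\in F$. Conditions $(C_1)$--$(C_4)$ hold, and the first part of \eqref{eq:goal} gives $(C_5)$. We may take $\P\{\zeta\ne0\}$ as small as we like. So, with probability greater than $\gamma$, some $f\in F$ has $L_n(f)<0$. In that case every exact ERM estimate lies in $F$ and has excess risk $\Delta/(2r)$.

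\emph{Small complexity.} Let $K_0\ge16$ be a constant depending only on $q$, fixed below. Suppose that $\Cx\le K_0\theta\ln(e/\gamma)/n$. Let all the $\Xi(f)$ equal one centered Gaussian variable of variance $\theta\Delta$, where $\Delta=c_0\theta\ln(e/\gamma)/n$. The increments vanish. As $\gamma\le1/4$, \eqref{eq:goal} holds for a small absolute constant $c_0$.

\emph{Large complexity.} Otherwise, apply Lemma~\ref{lem:tree} with $H_0=n\Cx/(4\theta)$ to obtain an $H_0$-tree of size $\gtrsim\Cx$. For its internal nodes, let
\[
 H_v=\tfrac14\ln N_v\ge\frac{n\Cx}{16\theta}\ge\frac{K_0}{16},\qquad\phi_v=\phi(H_v).
\]
By \eqref{eq:dbl}, $\sum_vz_v\phi_v\gtrsim\Cx$ on every branch. Give each child $w$ of $v$ a variable $\xi_w$ from Lemma~\ref{lem:noise} with $H=H_v$, all conditionally independent given $U$. For weights $t_v\in[0,c_2]$, define
\[
 \Xi(f)=\sum_v\ \sum_{w\text{ child of }v}t_v\chi_w(f)\xi_w,\qquad b_v=t_vz_v\phi_v/16 .
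\]
By Lemma~\ref{lem:bump}, Lemma~\ref{lem:noise}(a) and \eqref{eq:tri}, conditions $(C_3)$ and $(C_4)$ hold for a small $c_2$ depending only on $c_1$ and $q$.

Let $\Delta=c_3\Cx$, with $c_3$ small in terms of $c_2$ and $q$. Starting at the root, take each $t_v\le c_2$ as large as possible while keeping the running sum of the $b_v$ along the branch at most $2\Delta$. For small $c_3$, every branch then has $\sum_vb_v=2\Delta$.

To verify the first part of \eqref{eq:goal}, fix $f$. The coefficient of $\xi_w$ in $\Xi(f)/\theta$ is at most $4b_v/(\theta\phi_v)$. This is at most $H_v/(2n\phi_v)$ when $c_3\le1/256$. Only the nodes of one branch contribute. So Lemma~\ref{lem:noise}(b) gives, with the sum taken over that branch,
\[
 \ln\E[e^{\Xi(f)/\theta}\mid U]\lesssim\sum_v\frac{nb_v^2}{\theta^2H_v}\le\frac{16(2\Delta)^2}{\theta\Cx}=\frac{64c_3\Delta}\theta .
\]
This proves the first part for small $c_3$.

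For the second part, condition on $U_1,\dots,U_n$ in $\mathcal U$. The averages $P_n\xi_w$ are then independent. Descend from the root, always moving to a child with the largest average. Define the shortfall at $v$ by
\[
 D_v=\frac{t_vz_v}4\Big(\frac{\phi_v}4-\max_{w\text{ child of }v}P_n\xi_w\Big)_+ .
\]
It is independent of the event that $v$ is visited. Letting $\lambda\to0$ in Lemma~\ref{lem:noise}(b) shows that $P_n\xi_w$ has conditional second moment $\lesssim\phi_v^2$. Bound the shortfall using one child, and note that it vanishes unless all other children have averages below $\phi_v/4$. By Lemma~\ref{lem:noise}(c) and $N_v=e^{4H_v}$,
\[
 \E[D_v\mid U_1,\dots,U_n]\lesssim b_v(1-e^{-3H_v})^{N_v-1}\le b_v\exp(-e^{H_v}/2).
\]
Fix $K_0$ so large that this expectation is at most $b_v/8$. The total shortfall along the descent then has mean at most $\Delta/4$, so it is less than $\Delta$ with conditional probability at least $3/4$.

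Let $f$ be the center of the leaf reached. By Lemma~\ref{lem:bump}, $\chi_w(f)=z_v/4$ on the visited branch, and $\chi_w(f)=0$ elsewhere. Hence $P_n\Xi(f)\ge\sum_v(b_v-D_v)$, summed over that branch. This exceeds $\Delta$ with probability at least $(3/4)^2>\gamma$.
\end{proof}

\section{Conclusion}

Under $(C_1)$--$(C_5)$ with $S\le T$, the worst-case excess risk of ERM is governed by $\Cx(F)+\theta\ln(e/\gamma)/n$. Light increments and moments of the envelope can replace each other, and the sub-Gaussian entropy integral holds exactly when $m+q\ge2$.

The lower bound concerns ERM on the worst problem with given parameters, so particular problems and other estimators may do better. We have not determined the optimal dependence on $S/T$ when this ratio is large. For $q<1$, we do not know whether the constant in Theorem~\ref{thm:lb} can be made independent of $\gamma$.

\appendix
\section{Construction of separated trees}\label{app:tree}

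The following proof adapts the partitioning scheme of \citet{Tal96} to trees whose degrees are all at least $e^{H_0}$.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $Q(x,R)\in[0,Q^*]$ be the supremum of the sizes of $H_0$-trees lying in $(x,R)$. It is nondecreasing in $R$. Suppose that $y_1,\dots,y_l$ are pairwise more than $z$ apart, that $l\ge e^{H_0}$, and that $\psi(y_i,x)+z/2\le R$ for all $i$. Joining trees under a new root gives
\begin{equation}\label{eq:growth}
 Q(x,R)\ge z\phi(\ln l)+\min_iQ(y_i,z/8).
\end{equation}

Fix $Q'>Q^*$. Let $\tau=\max\{24,2^{s+1}\}$ and $z_k=\tau^{-k}Q'/\phi(H_0)$. We build nested finite partitions of $F$ in which each cell of level $k$ is within distance $z_k$ of its center.

For level $0$, take as centers a maximal set of points that are pairwise more than $z_0$ apart. It has fewer than $e^{H_0}$ points, since otherwise it would form a tree of size at least $Q'$.

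A cell of level $k-1$ is split as follows. Among its points not yet assigned, choose $y_l$ maximizing $Q(\cdot,z_k/8)$ up to an error $z_k\phi(H_0)$. The unassigned points within distance $z_k$ of $y_l$ form the subcell with center $y_l$ and label $l$. Repeat for $l=1,2,\dots$; compactness ends the process.

Fix $f$. Let $l_k$ be the label of its cell at level $k\ge1$, and put $u_0=H_0$ and $u_k=\max\{H_0,\ln l_k\}$. The point $f$ was a candidate when $y_1,\dots,y_{l_k}$ were chosen, and these points are within $2z_{k-1}$ of $f$. Since $z_k/8\ge3z_{k+1}$, \eqref{eq:growth} gives
\[
 z_k\phi(u_k)\le Q(f,3z_{k-1})-Q(f,3z_{k+1})+z_k\phi(H_0)
\]
when $l_k\ge e^{H_0}$. The inequality is trivial otherwise. Summing over $k$,
\begin{equation}\label{eq:tele}
 \sum_{k\ge0}z_k\phi(u_k)\le2Q^*+2z_0\phi(H_0)\le4Q' .
\end{equation}

Give a cell of level $k$ with successive labels $l_1,\dots,l_k$ the weight $e^{-H_0}2^{-k-1}\prod_{i=1}^k(2l_i^2)^{-1}$. The weights of all cells sum to at most $1$. Let $a$ list the centers in order of decreasing weight, so that the position of a center is at most the reciprocal of its weight. Then $H_a(f,z_0)\le H_0+\ln2\le2H_0$, and
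\[
 H_a(f,z_k)\le H_0+\ln2+\sum_{i=1}^k\ln(4l_i^2)\le4\sum_{i=0}^ku_i\le8\max_{i\le k}2^{k-i}u_i .
\]
By \eqref{eq:dbl}, \eqref{eq:tele} and $2^s/\tau\le1/2$,
\[
 \int_0^{z_0}\phi(H_a(f,z))\,dz\le\sum_{k\ge1}z_{k-1}\phi(H_a(f,z_k))\le8^s\tau\sum_{i\ge0}z_i\phi(u_i)\sum_{k\ge i}(2^s/\tau)^{k-i}\le8^{s+1}\tau Q' .
\]
Take $\epsilon=z_0$ in the definition of $\Cx(F)$, and let $Q'\downarrow Q^*$.
\end{proof}

\end{document}
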